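\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}

\begin{document}
\title{Memoryless non-overshooting control with unknown control direction: almost global convergence from order three on}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulators for plants with an unknown control direction rely on an adaptive gain, a switching logic or a clock. This paper shows that, for almost all initial states, none of these is needed once the order is at least three. One static, time-invariant feedback of $x=(y,\dots,y^{(n-1)})$ brings every plant $y^{(n)}=a(t,x)+b(t,x)u$, $n\ge3$, to the origin in finite time and without overshoot. Here $a$ and $b$ are bounded for bounded $x$, and $b$ is continuous and nowhere zero, but no bound and no sign is known. The feedback is smooth on an invariant open set whose complement has dimension $n-1$. Along each solution the control is bounded and continuous before the convergence instant. For $m$ integrator chains with an unknown invertible input matrix, such a feedback exists if and only if the total order is at least $m+2$. The dimension of the exceptional set cannot be lowered. The construction also applies to nonlinear plants in regular form whose linearization is controllable and whose rest states have codimension at least two. Under saturation and with known bounds, it then regulates almost every state that could be regulated if the direction were known.
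\end{abstract}

\section{Introduction}\label{sec:1}

A sliding mode regulator needs little information about the plant: a bound on the matched perturbation, and the direction in which the control acts \cite{utkin}. With these data, a static state feedback can give finite-time convergence with a control that is continuous during the transient \cite{levant}. Overshoot can also be excluded, see \cite{pk} for integrator chains. For the perturbed double integrator, Ruderman and Efimov \cite{re} obtained all these properties with the law $u=-|y|^{-1}(\gamma y+|\dot y|\dot y)$, later modified in \cite{re2}. Their original law is singular on a whole line. The closed loop is considered on the complement of that line, which is open, dense and invariant. We ask how much prior information can be discarded when an exceptional set of this kind is accepted.

The control direction is the hardest item to discard. Nussbaum \cite{nussbaum} did so by means of an oscillating adaptive gain, and his idea was extended in \cite{wb,martensson}. Sliding mode solutions use an integrator with a periodic switching function \cite{drakunov}, or a switching logic \cite{bpu}. Extremum seeking uses a periodic dither \cite{sk} and has recently been applied to the overshoot problem \cite{lu}. Funnel control has no internal state, but it enforces convergence through a prescribed function of time \cite{bir,lanza}. Thus all these regulators contain a memory or a clock, and there is a reason for it. If a continuous feedback makes the origin of $y^{(n)}=u$ asymptotically stable, the closed-loop vector field has index $(-1)^n$ there \cite{kz}. Reversing the input reverses the index, so the same feedback fails for $y^{(n)}=-u$. What static feedback is known to give for such families is simultaneous Lyapunov stability without convergence \cite{hd}.

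The present work shows that this obstruction disappears for feedbacks with an exceptional set, provided that the order is at least three. The full state is assumed to be measured, and the uncertainty is matched. The results are as follows.
\begin{enumerate}
\item For $m$ integrator chains of total order $n\ge m+2$, one memoryless feedback gives finite-time convergence without overshoot from almost every initial state. It does so for every continuous invertible input matrix and every drift that is bounded for bounded states. Up to a chosen tolerance, the transient and the settling time do not depend on the plant (Theorem~\ref{thm:chain}).
\item For nonlinear plants in regular form, with a controllable linearization and rest states of codimension at least two, saturation can be included when the bounds are known. Ignorance of the control direction then costs only a null set of initial states (Theorem~\ref{thm:sat}).
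\item For integrator chains, the condition $n\ge m+2$ and the dimension $n-1$ of the exceptional set are both sharp. At order two even the pair $\ddot y=\pm u$ cannot be handled (Theorem~\ref{thm:limits}).
\end{enumerate}
The first two results follow from Theorem~\ref{thm:main}. It converts a nominal design that satisfies Assumption~\ref{as} into one memoryless feedback for all plants with enough control authority. We are not aware of an earlier static, time-invariant feedback that gives almost global convergence for plant classes of this kind.

Several ingredients are borrowed. The exceptional set, the invariant cone near the origin and the scaling of time by the output come from \cite{re}. An oscillating gain inside a barrier is used in \cite{bir}, nested sets assigned to different plants in \cite{hd}, and a dense search through controllers in \cite{martensson}. These devices can keep the state in a set, but they do not make it advance. The new step is to cut the state space along the nominal flow, so that \emph{every} motion which stays in the remaining set has to follow that flow.

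Section~\ref{sec:2} formulates the problem and the control law. Section~\ref{sec:3} constructs the domain of the feedback and proves the main theorem. Section~\ref{sec:4} derives the three results above, and Section~\ref{sec:5} summarizes them together with their limitations. An auxiliary nominal design is given in the Appendix.

\section{Memoryless feedback control}\label{sec:2}

We specify the plants and the nominal design, give the control law, and illustrate its mechanism on a cone. Throughout, smooth means $C^\infty$, dimension means Hausdorff dimension, and $\mathbb S$ is the unit sphere of $\R^m$.

\subsection{Problem statement}

Consider a system in the regular form of sliding mode theory,
\begin{equation}
\dot z=F(x),\qquad \dot\eta=\Delta(t,x,u),\qquad x=(z,\eta)\in\R^{n-m}\times\R^m.\label{eq:sys}
\end{equation}
The function $F$ is smooth and known. Its zeros are called \emph{rest states}. The control lies in a set $U$, which is either $\R^p$ or a closed ball centered at zero. The function $\Delta$, called the \emph{plant}, is unknown. It is always assumed to be measurable in $t$, continuous in $(x,u)$, and bounded for bounded $(x,u)$ uniformly in $t\ge0$.

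Let $\Omega\subset\R^n\setminus\{0\}$ be open. A feedback $u=k(x)$ defined on $\Omega$ is said to \emph{regulate} a plant if every maximal solution $x:[0,T)\to\Omega$, $T\le\infty$, tends to zero as $t\uparrow T$. In particular, no solution reaches any other boundary point of $\Omega$. The goal is one pair $(\Omega,k)$ that regulates all plants of a large class.

The desired behavior is given by a smooth nominal feedback $\dot\eta=v(x)$ on an open set $\X\subset\R^n\setminus\{0\}$. Write $X=(F,v)$, and let $Xh$ be the derivative of a function $h$ along $X$. Let $\phi_t(x)$, $0\le t<T_0(x)$, be the maximal nominal solution in $\X$.

\begin{assum}\label{as}
The following conditions hold.
\begin{enumerate}
\item[(a)] For each $x\in\X$, $\phi_t(x)\to0$ as $t\uparrow T_0(x)$.
\item[(b)] Every nominal solution enters a bounded, open, forward invariant set $Q\subset\X$ on which $v$ is bounded. On $Q$ there is a smooth function $V$ with
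\begin{equation}
\nabla_\eta V=0,\qquad \alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad XV\le-\alpha(V),\label{eq:V}
\end{equation}
where $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha$ is continuous and positive on $(0,\infty)$.
\item[(c)] The set $Z$ of rest states in $\X$ is covered by countably many submanifolds of dimension at most $n-2$.
\end{enumerate}
\end{assum}

We put $\phi_t(x)=0$ for $t\ge T_0(x)$, and speak of the \emph{finite-time case} when $\int_0^1\mathrm ds/\alpha(s)<\infty$. Condition (b) says that the last part of the motion has a Lyapunov function depending on $z$ only, as on a sliding manifold. Assumption~\ref{as} is verified in Section~\ref{sec:4} for both applications.

\begin{defn}\label{def}
A plant is \emph{admissible at} $t^*\in(0,\infty]$ if, for every compact $C\subset\X$, there are a continuous map $\kappa:\R^n\times\mathbb S\to U$, a number $\delta>0$ and a time $t'\in[0,t^*)$ such that
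\begin{equation}
\nu^\top\bigl(\Delta(t,x,u)-v(x)\bigr)\le0\label{eq:adm}
\end{equation}
for all $t\in[t',t^*)$, $x\in C\cup Q$, $\nu\in\mathbb S$ and $u\in U$ with $|u-\kappa(x,\nu)|\le\delta$. It is \emph{admissible} if it is admissible at every finite $t^*$.
\end{defn}

In words, someone who knew the plant could push $\eta$ in any direction at least as fast as the nominal feedback does. The map $\kappa$ is not known to the designer. The main examples have the form
\begin{equation}
\Delta=a(t,x)+B(t,x)u,\qquad B(t,x)\in\R^{m\times m}\text{ continuous and invertible}.\label{eq:affine}
\end{equation}
\begin{itemize}
\item If $U=\R^m$, every plant \eqref{eq:affine} is admissible. Take $\kappa=-RB(t^*,x)^{-1}\nu$ with $R$ large.
\item Let $U=\{|u|\le\gamma\}$ and $|a|\le D$, and let all singular values of $B$ be at least one. Then \eqref{eq:affine} is admissible provided that $\sup_{C\cup Q}|v|<\gamma-D$ for every compact $C\subset\X$. Take $\kappa=-\gamma B^\top\nu/|B^\top\nu|$ with $B=B(t^*,x)$.
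\end{itemize}
In both cases the plant is also admissible at $\infty$ if $B$ does not depend on $t$. Since Definition~\ref{def} involves only times before $t^*$, isolated sign reversals of $B$ do not affect admissibility at finite times.

\subsection{Control law}

Section~\ref{sec:3} provides a domain $\Omega\subset\X$ and a smooth barrier function $\beta:\Omega\to[1,\infty)$ with $X\beta<0$. Both are built from the nominal flow alone. Put
\[
g(x)=\nabla_\eta\beta(x)/|X\beta(x)|.
\]
Choose a countable family of smooth maps $\R^n\times\mathbb S\to U$ that is dense among the continuous ones, for uniform convergence on compact sets. List it as $\kappa_1,\kappa_2,\dots$, with each member repeated infinitely often. Let $\psi,\lambda:\R\to[0,1]$ be smooth, with $\psi=1$ on $[-\frac14,\frac14]$, $\psi=0$ outside $(-\frac12,\frac12)$, $\lambda=0$ on $[0,\frac12]$ and $\lambda=1$ on $[1,\infty)$. The control is
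\begin{equation}
u=k(x)=\sum_{j\ge1}\psi\bigl(\beta(x)-j\bigr)\,\lambda\bigl(j|g(x)|\bigr)\,\kappa_j\Bigl(x,\frac{g(x)}{|g(x)|}\Bigr),\label{eq:ctrl}
\end{equation}
with $k=0$ where $g=0$. At most one term is nonzero at each point, and each term vanishes near $\{g=0\}$. Hence $k$ is smooth and takes values in $U$. The function $\beta(x)$ has the role of the adaptive variable in a Nussbaum controller, but it is read from the present state.

\subsection{Example}

Let $\ddot y=bu+d(t)$, with an unknown constant $b\ne0$ and an unknown bounded $d$. For $y>0$ put $s=-\dot y/\sqrt y$, and consider the cone $1<s<2$, which is of the type found in \cite{re}. There
\[
\sqrt y\,\dot s=\tfrac12s^2-bu-d,\qquad \frac{\mathrm d}{\mathrm dt}\sqrt y=-\frac s2<-\frac12 .
\]
Take $u=\beta\cos\beta$ with $\beta=1/((s-1)(2-s))$. Arbitrarily close to both ends of $(1,2)$ there are intervals on which $\dot s>0$ and intervals on which $\dot s<0$. Hence $s$ stays in a compact subinterval, and $u$ is bounded. By the second relation, the state reaches the origin in finite time without overshoot.

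Here the control only keeps the state in the cone, and the shape of the cone forces convergence. The task is to find a set of full measure whose shape has the same effect.

\section{Analysis}\label{sec:3}

We first construct $\Omega$. We then show that all motions inside $\Omega$ follow the nominal flow, and finally that \eqref{eq:ctrl} keeps the state inside $\Omega$.

Assumption~\ref{as} is in force, and $\varepsilon>0$ is fixed. The sets $Q_c=\{x\in Q:V(x)<c\}$ are open and forward invariant, and every nominal solution enters each of them. Replacing $Q$ by $Q_c$ with a small $c$ preserves Assumption~\ref{as} and admissibility. We may therefore assume that on $Q$
\begin{equation}
|x|\le\frac\varepsilon4\quad\text{and, in the finite-time case,}\quad\int_0^{V(x)}\frac{\mathrm ds}{\alpha(s)}\le\frac\varepsilon4.\label{eq:small}
\end{equation}

\subsection{Construction of the domain}

If $\phi_t(x)\in Q_c$, the same is true for all initial states near $x$. This has two consequences.

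First, let $C\subset\X$ be compact and $r>0$. A finite covering of $C$, with $c=\alpha_1(r)$, shows that
\begin{equation}
\{(t,x):x\in C,\ t\ge0,\ |\phi_t(x)|\ge r\}\ \text{ is a compact subset of the domain of the flow}.\label{eq:proper}
\end{equation}
Thus, if $\widehat C\subset\X$ denotes the union of the forward nominal orbits from $C$, then $\widehat C\cup\{0\}$ is compact.

Second, define
\[
\omega(x,x')=\sup_{t\ge0}|\phi_t(x)-\phi_t(x')|+|T_0(x)-T_0(x')|,
\]
where the last term is present only in the finite-time case. Taking $c$ small and using \eqref{eq:V}, we get $\omega(x,x')\to0$ as $x'\to x$. By the triangle inequality, $\omega$ is continuous on $\X\times\X$.

\begin{lem}\label{lem:barrier}
(a) Let $G\subset\X$ be open and forward invariant. There is a smooth $\beta:G\to[1,\infty)$ with $X\beta<0$, each of whose sublevel sets lies in $\widehat C$ for some compact $C\subset G$.

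(b) There is a smooth $\Psi:\X\to\R$ with $X\Psi>0$ such that $K=\{\Psi\ge1\}$ lies in $Q$ and is reached by every nominal solution.
\end{lem}
\begin{proof}
For a smooth $\chi\ge0$ with compact support $C\subset\X$, put
\[
I\chi(x)=\int_{t\ge0}\chi\bigl(\phi_{-t}(x)\bigr)\,\mathrm dt ,
\]
integrating over the interval on which the backward solution exists in $\X$. By \eqref{eq:proper}, for $x$ near a given point the integrand vanishes outside a compact subset of its domain. Hence $I\chi$ is smooth. It is bounded, because \eqref{eq:proper} also bounds the time that an orbit spends in $C$. Moreover, $X(I\chi)=\chi$, and $I\chi=0$ outside $\widehat C$.

(a) Take a partition of unity $\chi_1,\chi_2,\dots$ on $G$ with compact supports. Choose $c_i>0$ so small that $c_iI\chi_i\le2^{-i}$ and that $\Phi=\sum_ic_iI\chi_i$ converges locally uniformly with all derivatives. Then $0<\Phi\le1$ and $X\Phi>0$ on $G$. If $\Phi(x)>2^{-j}$, then $I\chi_i(x)>0$ for some $i\le j$. So $\beta=1/\Phi$ has the required properties.

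(b) Exhaust $\X$ by compact sets $C_i$. By compactness there is a smooth $\chi_i\ge0$, compactly supported in $Q_{1/i}$, whose integral along every forward orbit from $C_i$ exceeds one. Let $\beta$ be given by (a) for $G=\X$, and put $\Psi=1/(2\beta)+\sum_iI\chi_i$. The sum is locally finite, since $I\chi_i$ vanishes outside $Q_{1/i}$. Clearly $X\Psi>0$, and $\Psi$ eventually exceeds one on each orbit. Outside $Q$ we have $\Psi\le\frac12$.
\end{proof}

The set $\Sigma=\{\Psi=1\}$ is a smooth hypersurface. Nominal orbits cross it transversally and at most once. On the open set filled by the orbits that cross it, the formula
\[
x=\phi_{-\theta}(q),\qquad q\in\Sigma,
\]
defines smooth coordinates $(q,\theta)$. Outside $K$, the point $q(x)$ is where the nominal solution enters $K$, and $\theta(x)$ is the time this takes.

Let $Z^-$ be the set of states whose forward nominal orbit meets $Z$. It is a smooth image of a subset of $\R\times Z$, so its dimension is at most $n-1$. This is the only use of Assumption~\ref{as}(c). By \eqref{eq:V}, $Z$ does not meet $Q$. An orbit can therefore meet $Z$ only before entering $Q$, and a passage to the limit shows that $Z^-$ is closed in $\X$. The set $\X'=\X\setminus Z^-$ is open and forward invariant, and it contains $Q$. Put
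\[
Y=\{x\in\X':\Psi(x)\le1\}.
\]

Call a locally Lipschitz curve \emph{kinematic} if it satisfies $\dot z=F(x)$. No condition is imposed on $\dot\eta$. The next lemma says that a kinematic curve which stays near one nominal orbit must also traverse it at the nominal speed.

\begin{lem}\label{lem:tube}
Let $Y_*\subset Y$ be compact and $h>0$. There is $\delta>0$ such that every kinematic curve $x:[0,t_1]\to Y$ with $x(0)\in Y_*$ and $|q(x(t))-q(x(0))|\le\delta$ on $[0,t_1]$ satisfies
\[
|\theta(x(t))-\theta(x(0))+t|\le h,\qquad 0\le t\le t_1 .
\]
\end{lem}
\begin{proof}
By compactness it suffices to treat initial states near one point of $Y_*$, with coordinates $(q^*,\theta^*)$. Take $l>0$ such that the arc $\xi(s)=\phi_{-s}(q^*)$, $-2l\le s\le\theta^*+2l$, lies in $\X'$. Its $z$-component $\zeta(s)$ satisfies $\zeta'(s)=-F(\xi(s))\ne0$. Consider the equation
\[
\zeta'(\tau)^\top\bigl(z-\zeta(\tau)\bigr)=0
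\]
for $\tau$. At $x=\xi(s)$ it has the simple root $\tau=s=\theta(x)$. By the implicit function theorem, the root close to $\theta(x)$ is a smooth function $\tau(x)$ near $\xi([0,\theta^*+l])$. The equation does not contain $\eta$, so $\nabla_\eta\tau=0$. Hence $\frac{\mathrm d}{\mathrm dt}\tau=X\tau$ along every kinematic curve in this neighborhood.

On the arc we have $\tau=\theta$ and $X\tau=-1$. Given $h'\in(0,\frac12]$, take $\delta$ so small that $|\tau-\theta|\le h'$ and $|X\tau+1|\le h'$ on the tube
\[
|q-q^*|\le2\delta,\qquad 0\le\theta\le\theta^*+l .
\]
Let the curve start with $|q-q^*|\le\delta$ and $\theta\le\theta^*+l/2$. While it remains in the tube,
\[
|\theta(x(t))-\theta(x(0))+t|\le h'(2+t).
\]
Since $\theta\ge0$, this gives $t\le2(\theta^*+l+1)$. For small $h'$ the right-hand side is therefore less than $\min\{h,l/2\}$. The curve then cannot reach the face $\theta=\theta^*+l$, which is its only way out of the tube.
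\end{proof}

We now insert walls that enforce the hypothesis of Lemma~\ref{lem:tube}. Let $\beta_0$ be given by Lemma~\ref{lem:barrier}(a) for $G=\X'$, and put
\[
Y_j=\{x\in Y:\beta_0(x)\le j+1\},\qquad \varepsilon_j=2^{-j-2}\min\Bigl\{\varepsilon,\inf_{x\in Y_j}|x|\Bigr\},\qquad j\ge0 .
\]
For compact $C\subset\X'$, the set $\widehat C\cap Y=\{\phi_t(x):x\in C\cap Y,\ 0\le t\le\theta(x)\}$ is compact. Hence $Y_j$ is compact and $\varepsilon_j>0$. Together with each of its points, $Y_j$ contains the nominal orbit from that point to $\Sigma$.

Call two states $h$-\emph{close} if both their $q$-coordinates and their $\theta$-coordinates differ by at most $h$. By uniform continuity, choose $h_j>0$ so small that:
\begin{enumerate}
\item[(i)] the states $2h_j$-close to a point of $Y_j$ form a compact set $N_j\subset\X'$;
\item[(ii)] any $h_j$-close $x,x'\in N_j$ satisfy $\omega(x,x')\le\varepsilon_j$ and $|\beta_0(x)-\beta_0(x')|<1$;
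\item[(iii)] every state $h_j$-close to a point of $Y_j\cap\Sigma$ lies in $Q$.
\end{enumerate}
Let $\delta_j\le h_j$ be given by Lemma~\ref{lem:tube} for $Y_j$ and $h_j$. Divide $\R^n$ into cubes of diameter $\delta_j$ by a grid of hyperplanes. By Sard's theorem the grid can be shifted so that each hyperplane is transversal to $\Sigma$. Let $\Gamma_j$ be the intersection of the grid with $\Sigma$, and define
\begin{equation}
S_j=\{x\in Y:\beta_0(x)\ge j-1,\ q(x)\in\Gamma_j\},\qquad \Omega=\X'\setminus\bigcup_{j\ge0}S_j.\label{eq:Omega}
\end{equation}

Each $S_j$ is closed in $\X'$ and has dimension at most $n-1$. The family is locally finite in $\X'$, because $\beta_0$ is locally bounded. Thus $\Omega$ is open, and $\X\setminus\Omega$ has dimension at most $n-1$. Along a nominal orbit $q$ is constant, $\beta_0$ decreases and $\Psi$ increases. So $x\in\X'$ and $\phi_t(x)\in S_j$ with $t\ge0$ imply $x\in S_j$, and $\Omega$ is forward invariant for the nominal flow.

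The function $\beta$ in \eqref{eq:ctrl} is the one given by Lemma~\ref{lem:barrier}(a) for $G=\Omega$. Consequently,
\begin{equation}
\{x\in\Omega:\beta(x)\le c\}\cup\{0\}\ \text{ is compact for every }c.\label{eq:sub}
\end{equation}

\subsection{Motions inside the domain}

\begin{prop}\label{prop:kin}
There is $\sigma\in\mathcal K$ such that every kinematic curve $x:[0,T)\to\Omega$, with $x_0=x(0)$, has the following properties.
\begin{enumerate}
\item[(a)] It stays in a compact subset of $\X$ until it reaches $K$, and it stays in $Q$ afterwards. It does reach $K$ if $T=\infty$.
\item[(b)] For all $t<T$,
\begin{equation}
|x(t)-\phi_t(x_0)|\le\varepsilon,\qquad |x(t)|\le\sigma\Bigl(\sup_{s\ge0}|\phi_s(x_0)|\Bigr).\label{eq:shadow}
\end{equation}
\item[(c)] In the finite-time case $T<\infty$, and $|T-T_0(x_0)|\le\varepsilon$ if the curve reaches $K$.
\end{enumerate}
\end{prop}
\begin{proof}
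\emph{Before $K$ is reached.} Suppose that $x(t_a)\notin K$ and $j<\beta_0(x(t_a))\le j+1$. Follow the curve from $t_a$ until it first reaches $K$ or $\{\beta_0=j\}$, or until $T$ if neither happens. Call this a stage of index $j$.

During the stage the curve lies in $Y$, satisfies $\beta_0\ge j$ and avoids $S_j$. Hence $q(x(t))$ avoids $\Gamma_j$ and stays in one cube of diameter $\delta_j$. By Lemma~\ref{lem:tube}, the stage lasts at most $\theta(x(t_a))+h_j$, and $x(t)$ is $h_j$-close to $\phi_{t-t_a}(x(t_a))$. The latter point is $h_j$-close to $Y_j$, so both lie in $N_j$. Property (ii) gives
\begin{equation}
\omega\bigl(x(t),\phi_{t-t_a}(x(t_a))\bigr)\le\varepsilon_j.\label{eq:stage}
\end{equation}

A stage that ends before $T$ and outside $K$ is followed by a stage of index $j-1$. So there are finitely many stages, each of finite duration and contained in a compact subset of $\X$. This proves (a), apart from the claim about $Q$.

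Let $E$ be the sum of $\varepsilon_j$ over the stages that occur. Adding the estimates \eqref{eq:stage}, we obtain, for all $t$ up to the first time $t_K$ in $K$,
\begin{equation}
\sup_{s\ge t}|\phi_{s-t}(x(t))-\phi_s(x_0)|\le E,\qquad |t+T_0(x(t))-T_0(x_0)|\le E,\label{eq:sum}
\end{equation}
the second inequality being for the finite-time case. Let $M$ be the supremum of $|x(t)|$ over these times. A stage of index $j$ starts in $Y_j$, so $E\le\frac12\min\{\varepsilon,M\}$. Taking $s=t$ in \eqref{eq:sum} yields
\[
|x(t)-\phi_t(x_0)|\le\varepsilon/2,\qquad M\le2\sup_{s\ge0}|\phi_s(x_0)| .
\]

\emph{After $K$ is reached.} The curve may leave $K$ again. Consider an excursion into $Y$ that starts at $x(t_a)\in\Sigma$, with $j<\beta_0(x(t_a))\le j+1$. As long as $\beta_0\ge j-1$, the wall $S_j$ confines $q$ as before. Since $\theta(x(t_a))=0$, Lemma~\ref{lem:tube} shows that $x(t)$ is $h_j$-close to $x(t_a)$. By (ii) this implies $\beta_0(x(t))>j-1$, so the argument applies to the whole excursion. By (iii) the excursion lies in $Q$. As $K\subset Q$, part (a) follows.

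For $t\ge t_K$, both $x(t)$ and $\phi_{t-t_K}(x(t_K))$ have norm at most $\varepsilon/4$. Together with \eqref{eq:sum} at $t_K$, this gives the first inequality in \eqref{eq:shadow}. Since $\nabla_\eta V=0$, we have $\dot V\le-\alpha(V)$ along the curve in $Q$. Hence $|x(t)|\le\alpha_1^{-1}(\alpha_2(M))$, and the second inequality holds with $\sigma(r)=2r+\alpha_1^{-1}(\alpha_2(2r))$.

In the finite-time case, \eqref{eq:small} bounds both $T-t_K$ and $T_0(x(t_K))$ by $\varepsilon/4$. With (a) and \eqref{eq:sum}, this proves (c).
\end{proof}

\subsection{Convergence and control boundedness}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold and let $\varepsilon>0$. The set $\Omega$ in \eqref{eq:Omega} is open, $\X\setminus\Omega$ has dimension at most $n-1$, and the smooth feedback \eqref{eq:ctrl} regulates every admissible plant. For every maximal solution $x:[0,T)\to\Omega$ of such a plant:
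\begin{enumerate}
\item the estimates \eqref{eq:shadow} hold;
\item in the finite-time case, $|T-T_0(x(0))|\le\varepsilon$;
\item the control is locally Lipschitz on $[0,T)$, and it is bounded if $T<\infty$ or if the plant is admissible at $\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
A solution is a kinematic curve in $\Omega$, so $k(x(t))$ is locally Lipschitz. By Proposition~\ref{prop:kin}, the solution satisfies \eqref{eq:shadow} and stays in $C\cup Q$ for some compact $C\subset\X$.

Suppose that the plant is admissible at $T$, which is always so when $T<\infty$. Take $\kappa$, $\delta$ and $t'$ from Definition~\ref{def}. Choose a member $\bar\kappa$ of the dense family within $\delta$ of $\kappa$ on the bounded set $(C\cup Q)\times\mathbb S$, and let $\bar u$ be the supremum of $|\bar\kappa|$ there. Let $H$ bound $|\Delta(t,x,u)-v(x)|$ for $t\ge0$, $x\in C\cup Q$ and $|u|\le\bar u$. Since $\bar\kappa$ is listed infinitely often, there is an index
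\[
j>\max\{H,\beta(x(t'))\}\quad\text{with}\quad\kappa_j=\bar\kappa .
\]

Along the solution, for almost all $t$,
\[
\dot\beta=|X\beta|\,\bigl(-1+g^\top(\Delta-v)\bigr).
\]
Let $t\ge t'$ and $|\beta-j|\le\frac14$. If $j|g|\ge1$, then $u=\bar\kappa(x,g/|g|)$, and \eqref{eq:adm} gives $g^\top(\Delta-v)\le0$. If $j|g|<1$, then $|u|\le\bar u$ and $g^\top(\Delta-v)\le H/j<1$. In both cases $\dot\beta<0$. Hence $\beta(x(t))\le j$ on $[t',T)$, and $\beta$ is bounded along the whole solution. Only finitely many terms of \eqref{eq:ctrl} are ever active, so the control is bounded.

If $T<\infty$, then $\dot x$ is bounded and $x(t)$ has a limit as $t\uparrow T$. By \eqref{eq:sub} the limit lies in $\Omega\cup\{0\}$, and by maximality it is zero. The solution has then left every compact subset of $\X$, so it has reached $K$. If $T=\infty$, the solution reaches $K$ by Proposition~\ref{prop:kin}(a), and it tends to zero because $\dot V\le-\alpha(V)$. The bound on the settling time is Proposition~\ref{prop:kin}(c).
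\end{proof}

\section{Applications and limits}\label{sec:4}

\subsection{Finite-time convergence without overshoot}

Consider $m$ integrator chains
\begin{equation}
y_i^{(n_i)}=\Delta_i(t,x,u),\qquad i=1,\dots,m,\qquad n=n_1+\dots+n_m,\label{eq:chain}
\end{equation}
with all $n_i\ge1$ and $U=\R^m$. This is \eqref{eq:sys} with $\eta_i=y_i^{(n_i-1)}$, while $z$ collects the lower derivatives.

\begin{thm}\label{thm:chain}
Let $n\ge m+2$ and $\varepsilon>0$. There are an open set $\Omega$, whose complement in $\R^n$ has dimension $n-1$, and a smooth feedback on $\Omega$ that regulates every plant \eqref{eq:chain} of the form \eqref{eq:affine}. Each solution reaches the origin at a finite time $T$. On $[0,T)$ no output $y_i$ vanishes, and the control is continuous and bounded. The trajectory and the time $T$ are within $\varepsilon$ of a trajectory and a time that depend only on the initial state.
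\end{thm}
\begin{proof}
All plants \eqref{eq:affine} are admissible. By Theorem~\ref{thm:main}, it suffices to verify Assumption~\ref{as}, in the finite-time case, on $\X=\{x:y_1\cdots y_m\ne0\}$. The map $F$ is linear and onto $\R^{n-m}$, and $n-m\ge2$. This gives (c).

Order the chains so that $N=n_1$ is the largest length. Then $N\ge2$, so $y_1$ is a component of $z$. By symmetry we may work where all $y_i>0$. Put
\[
\rho=y_1^{1/N},\qquad e_1=\dot\rho+1,\qquad e_i=\ln(y_i/y_1)\quad(i\ge2),
\]
and let $\partial=\rho\,\mathrm d/\mathrm dt$ be the derivative in a scaled time. Let $e\in\R^{n-1}$ collect $\partial^le_1$ for $0\le l\le N-2$, and $\partial^le_i$ for $i\ge2$, $0\le l\le n_i-1$.

We have $y_1=\rho^N$ and $y_i=\rho^N\exp(e_i)$ for $i\ge2$. Repeated use of
\[
\frac{\mathrm d}{\mathrm dt}(\rho^cw)=\rho^{c-1}\bigl(c(e_1-1)w+\partial w\bigr)
\]
gives, for $l\ge1$ and $i\ge2$,
\begin{equation}
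y_1^{(l)}=\rho^{N-l}\bigl(N\partial^{l-1}e_1+P_{1l}\bigr),\qquad y_i^{(l)}=\rho^{N-l}\exp(e_i)\bigl(\partial^le_i+P_{il}\bigr).\label{eq:tri}
\end{equation}
Here $P_{1l}$ is a polynomial in the $\partial^se_1$ with $s<l-1$, and $P_{il}$ is a polynomial in the $\partial^se_1$ and $\partial^se_i$ with $s<l$. These relations are triangular. Since $n_i\le N$, they make $(\rho,e)\in(0,\infty)\times\R^{n-1}$ global coordinates on the region considered.

Define $v_i=y_i^{(n_i)}$ by \eqref{eq:tri} and the linear laws
\[
(\partial+1)^{N-1}e_1=0,\qquad(\partial+1)^{n_i}e_i=0\quad(i\ge2).
\]
The nominal system becomes $\partial e=Ae$, $\partial\rho=\rho(e_1-1)$, with $A$ Hurwitz. In the scaled time, both $e$ and $\rho$ decay exponentially. The original time is the integral of $\rho$, so it is finite, and $x\to0$ by \eqref{eq:tri}. This is (a).

Let $\mathcal E$ be an open invariant ellipsoid for $\partial e=Ae$, centered at zero, on which $|e_1|<\frac12$. Put $Q=\{\rho<1,\ e\in\mathcal E\}$ and $V=2\rho$. On $Q$ we have $\dot V\le-1$ and $\rho^N\le|x|\le c\rho$ for a constant $c$. Also $v$ is bounded there by \eqref{eq:tri}. This is (b) with $\alpha\equiv1$.
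\end{proof}

The smallest cases are one third-order plant and two coupled second-order plants. An instance of the latter is a planar mass whose actuators have an unknown orientation.

\begin{rem}\label{rem:exp}
The convergence instant can be avoided altogether. Repeat the proof with $\rho=y_1$, $e_1=\dot\rho/\rho+1$ and $\partial=\mathrm d/\mathrm dt$. Every $y_i^{(l)}$, $l\le n_i$, is then $\rho$ times a smooth function of $e$, and $V=\rho$ satisfies $-\frac32V\le\dot V\le-\frac12V$ on $Q$. The closed-loop solutions exist for all $t\ge0$, never overshoot, and eventually decay exponentially despite persistent disturbances. The control is continuous for all time, and it is bounded if $B$ does not depend on $t$.
\end{rem}

\subsection{Nonlinear plants with saturated control}

Let $\gamma>D\ge0$ and $U=\{u\in\R^m:|u|\le\gamma\}$. Let $\mathcal R$ be the set of states from which some open-loop input $\dot\eta=w(t)$ with $|w|\le\gamma-D$ gives $x(t)\to0$. Outside $\mathcal R$ no controller can guarantee convergence, even if it has memory and knows that $\dot\eta=u+d$ with $|d|\le D$. Indeed, the disturbance $d=-(D/\gamma)u$ leaves $|\dot\eta|\le\gamma-D$.

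\begin{thm}\label{thm:sat}
Let $F(0)=0$, and let the pair $(A_1,A_2)=(\partial F/\partial z,\partial F/\partial\eta)|_{x=0}$ be controllable. Let the rest states be covered by countably many submanifolds of dimension at most $n-2$. Then there are an open set $\Omega\subset\mathcal R$ of full measure in $\mathcal R$ and a smooth feedback on $\Omega$, bounded by $\gamma$, that regulates every plant \eqref{eq:affine} with $|a|\le D$ and with all singular values of $B$ at least one. The solutions exist for all $t\ge0$. For initial states in $\Omega$ the origin is Lyapunov stable, uniformly over these plants.
\end{thm}
\begin{proof}
Choose $L$ such that $A_1+A_2L$ has distinct negative eigenvalues, and put
\[
v_0=L(A_1z+A_2\eta)-\mu(\eta-Lz)
\]
with $\mu$ large. The closed-loop Jacobian is Hurwitz. Its rightmost eigenvalue $-\mu_1$ is real and simple, with an eigenvector $x_s=(z_s,Lz_s)$, $z_s\ne0$. Lemma~\ref{lem:ae} in the Appendix gives a smooth feedback $v$, equal to $v_0$ near zero and with $|v|<\gamma-D$. It is defined on an open invariant set $\mathbb B$ that has full measure in $\mathcal R$ and is attracted to zero.

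Write $x=\xi x_s+\zeta$, with $\zeta$ in the complementary invariant subspace of the Jacobian. In a suitable norm, and for some $\mu_2>\mu_1$,
\[
\dot\xi=-\mu_1\xi+O(|x|^2),\qquad \frac{\mathrm d}{\mathrm dt}|\zeta|\le-\mu_2|\zeta|+O(|x|^2).
\]
For small $c>0$, the set $Q=\{|\zeta|<c|\xi|,\ |\xi|<c^2\}$ is therefore forward invariant, and its closure lies in $\mathbb B$. On $Q$ we have $F=-\mu_1z+O(c|\xi|)$. Hence $V=|z|$ is comparable to $|x|$ there, and
\begin{equation}
-2\mu_1V\le\dot V\le-\mu_1V/2.\label{eq:two}
\end{equation}

A nominal solution in $\mathbb B$ that never enters $Q$ eventually satisfies $|\zeta|\ge c|\xi|$. It then decays at an exponential rate greater than $\mu_1$. Such solutions lie on the strong stable manifold, which is an immersed hypersurface \cite[Ch.~IX]{hartman}. Thus the open set $\X$ of states in $\mathbb B$ whose solutions enter $Q$ has full measure in $\mathcal R$, and Assumption~\ref{as} holds on it.

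For compact $C\subset\X$ we have $\sup_{C\cup Q}|v|<\gamma-D$. So the plants in question are admissible, and Theorem~\ref{thm:main} applies. Inequality \eqref{eq:two} holds along all kinematic curves in $Q$, and its left part gives $T=\infty$. Stability follows from \eqref{eq:shadow} and the stability of the nominal system.
\end{proof}

The hypothesis on the rest states holds, for example, if $n\ge m+2$ and zero is a regular value of $F$. In particular, the theorem covers all controllable linear systems in regular form with $n\ge m+2$.

\subsection{Necessity of the restrictions}

\begin{thm}\label{thm:limits}
Consider the chains \eqref{eq:chain}.
\begin{enumerate}
\item[(a)] Let $m=1$ and $n\le2$. No feedback that is locally Lipschitz on a dense open set regulates both $y^{(n)}=u$ and $y^{(n)}=-u$.
\item[(b)] Let a continuous feedback on an open set $\Omega$ regulate the plants $\Delta=u+d(t)$ for all bounded $d$. Then the complement of $\Omega$ has positive $(n-1)$-dimensional Hausdorff measure in every neighborhood of every rest state. If $n\le m+1$, then $\Omega$ is not dense.
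\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $k$ be such a feedback on $\Omega$. If $n=1$, take $y_0>0$ in $\Omega$. For one of the two signs $\dot y\ge0$ at $y_0$, and that solution never falls below $y_0$.

If $n=2$, let $G$ be a connected component of $\Omega\cap\{y>0,\dot y>0\}$, and fix $b=\pm1$. The solution of $\ddot y=bk$ from $x=(y,\dot y)\in G$ tends to zero. It must therefore leave $G$ at a first point $(\ell_b(x),0)\in\Omega$, and $\ell_b(x)>y$. This point is not an equilibrium, so $bk<0$ there and the crossing is transversal. Hence $\ell_b$ is continuous, and $I_b=\ell_b(G)$ is an interval on which $bk(\cdot,0)<0$.

The two intervals are disjoint. Suppose that $I_{1}$ lies to the left of $I_{-1}$, the other case being symmetric. Take $y^*\in I_{-1}$. Since $k>0$ near $(y^*,0)$, we have $y^*>\sup I_1$. The point $(y^*,0)$ is a limit of points of $G$, so $G$ contains a state with $y>\sup I_1$. For this state $\ell_1>\sup I_1$, which is a contradiction.

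(b) A smooth periodic or constant kinematic curve in $\Omega$ would solve the closed loop for the bounded disturbance $d=\dot\eta-k(x)$. So $\Omega$ contains no such curve, and in particular no rest state. If $n=m$, it follows that $\Omega$ is empty. If $n=m+1$, let $n_1=2$. The rest states form the hyperplane $\dot y_1=0$, so $\dot y_1$ keeps its sign along solutions. Hence $\Omega$ does not meet $\{y_1>0,\dot y_1>0\}$.

For the remaining claim, let $x^*$ be a rest state. Let $S$ be the part of $\R^n\setminus\Omega$ in a bounded neighborhood of $x^*$. By pole placement, some linear feedback gives a closed-loop matrix $A$ with distinct eigenvalues in $\mathrm i\mathbb Z$. For every $\xi\in\R^n$, the curve $x^*+\exp(At)\xi$ is kinematic and $2\pi$-periodic. For small $\xi$ it must therefore meet $S$. Thus the Lipschitz map $(t,x)\mapsto\exp(-At)(x-x^*)$ sends $[0,2\pi]\times S$ onto a set containing a ball. This is impossible if $S$ has zero $(n-1)$-dimensional measure.
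\end{proof}

\section{Summary}\label{sec:5}

For integrator chains with matched uncertainty, the lengths of the chains are the only prior information needed for memoryless finite-time regulation without overshoot from almost every state. This holds exactly when the total order exceeds the number of inputs by at least two. Under that condition almost every nominal orbit avoids the rest states, and along such orbits the plant state can serve as the clock that other designs place in the controller. The same construction handles nonlinear regular forms with saturated control on almost the whole controllable region, under the hypotheses of Theorem~\ref{thm:sat}.

These are existence results for exact state measurements, and no numerical or experimental evaluation was made. The feedback oscillates rapidly near the exceptional set. Without saturation, the bound on the control depends on the plant and on the initial state. In the finite-time case, holding the state at the origin after the convergence instant is not addressed; Remark~\ref{rem:exp} and Theorem~\ref{thm:sat} are free of this issue. The effects of measurement noise and sampling remain to be studied.

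\appendix

The next lemma supplies the nominal design for Theorem~\ref{thm:sat}. Its proof uses the transversal patching idea of \cite{ab}. Almost global smooth feedbacks for driftless systems were obtained by a different method in \cite{rifford}. We use the converse Lyapunov theorem \cite{wilson}: an asymptotically stable equilibrium of a smooth vector field has, on its basin of attraction, a smooth positive definite function with compact sublevel sets whose derivative is negative away from the equilibrium.

\begin{lem}\label{lem:ae}
Let $v_0$ be smooth, with $v_0(0)=0$, and let the origin be asymptotically stable for $(F,v_0)$. There are an open neighborhood $\mathbb B\subset\mathcal R$ of zero, of full measure in $\mathcal R$, and a smooth feedback $v$ on $\mathbb B$ with the following properties: $|v|<\gamma-D$, $v=v_0$ near zero, and all solutions from $\mathbb B$ stay in $\mathbb B$ and tend to zero.
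\end{lem}
\begin{proof}
List a countable dense subset of $\{|w|<\gamma-D\}$ as $w_1,w_2,\dots$, with each element repeated infinitely often. By a $w$-orbit we mean a forward orbit of $(F,w)$. Let $v_1$ be smooth on $\R^n$, with $|v_1|<\gamma-D$ and $v_1=v_0$ near zero.

Suppose that $v_j$ is defined. Let $W$ be a Lyapunov function on its basin, as above, and let $C_j=\{W\le c\}$. The level $c>0$ is arbitrary for $j=1$ and is fixed below for $j>1$. For a small $h>0$, let $v_{j+1}$ equal $v_j$ on $C_j$, equal $w_j$ outside $\{W\le c+h\}$, and be a smooth convex combination of the two in between. The basin of $v_{j+1}$ contains $C_j$.

Let $H_j$ be the set of states with $|x|\le j$ whose $w_j$-orbit meets $C_j$. A state whose orbit meets $\partial C_j$ tangentially is a critical value of the backward flow map from $\R\times\partial C_j$. By Sard's theorem, almost every state of $H_j\setminus C_j$ therefore has a transversal first contact. Near that contact, both $(F,w_j)$ and $(F,v_j)$ decrease $W$ at a rate bounded away from zero. So the state belongs to the basin of $v_{j+1}$ for all small $h$.

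Choose $h$ so that this basin covers $H_j$ up to measure less than $1/j$. Then choose the next level so large that $C_{j+1}$ contains $C_j$ in its interior and covers $H_j$ up to measure less than $2/j$.

Put $\mathbb B=\bigcup_jC_j$, and $v=v_j$ on $C_j$. The set $\mathbb B$ is open, invariant and attracted to zero, so $\mathbb B\subset\mathcal R$. Fix a listed value $w$. Along the indices with $w_j=w$, the sets $H_j$ increase to the set of all states whose $w$-orbit meets $\mathbb B$. Hence almost every such state lies in $\mathbb B$.

Let $\mathcal R_0$ be the interior of $C_1$. Let $\mathcal R_{i+1}$ be the open set of states whose $w$-orbit meets $\mathcal R_i$ for some listed $w$. The meeting can be taken at a rational time, and flows preserve null sets. So if $\mathbb B$ has full measure in $\mathcal R_i$, then almost every state of $\mathcal R_{i+1}$ has a $w$-orbit that meets $\mathbb B$, and $\mathbb B$ has full measure in $\mathcal R_{i+1}$.

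Finally, from each state of $\mathcal R$ some input with $|w(t)|\le\gamma-D$ leads into the open set $\mathcal R_0$ in finite time. Approximating it in $L^1$ by a piecewise constant input with listed values shows that $\mathcal R\subset\bigcup_i\mathcal R_i$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{utkin} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{levant} A. Levant, ``Quasi-continuous high-order sliding-mode controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 50, pp. 1812--1816, 2005.
\bibitem{pk} A. Polyakov and M. Krstic, ``Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 6434--6449, 2023.
\bibitem{re} M. Ruderman and D. Efimov, ``Non-overshooting continuous in convergence sliding mode control of second-order systems,'' arXiv:2406.14000, 2024.
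\bibitem{re2} M. Ruderman and D. Efimov, ``Modified global finite-time quasi-continuous second-order robust feedback control,'' arXiv:2512.05727, 2025.
\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, pp. 243--246, 1983.
\bibitem{wb} J. C. Willems and C. I. Byrnes, ``Global adaptive stabilization in the absence of information on the sign of the high frequency gain,'' in \emph{Analysis and Optimization of Systems}. Springer, 1984.
\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, pp. 87--91, 1985.
\bibitem{drakunov} S. Drakunov, ``Sliding mode control of the systems with uncertain direction of control vector,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1993.
\bibitem{bpu} G. Bartolini, A. Pisano, and E. Usai, ``On the second-order sliding mode control of nonlinear systems with uncertain control direction,'' \emph{Automatica}, vol. 45, 2009.
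\bibitem{sk} A. Scheinker and M. Krstic, ``Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{lu} K. Lu, Z. Lyu, Y. Mo, Y. Hong, and H. Yu, ``Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction,'' arXiv:2601.09998, 2026.
\bibitem{bir} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol. 33, pp. 151--194, 2021.
\bibitem{lanza} L. Lanza, ``Exact output tracking in prescribed finite time via funnel control,'' \emph{Automatica}, 2024.
\bibitem{kz} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{hd} B. Ho-Mock-Qai and W. P. Dayawansa, ``Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback,'' \emph{SIAM J. Control Optim.}, vol. 37, 1999.
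\bibitem{hartman} P. Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.
\bibitem{ab} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 4, pp. 445--471, 1999.
\bibitem{rifford} L. Rifford, ``Stratified semiconcave control-Lyapunov functions and the stabilization problem,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 22, pp. 343--384, 2005.
\bibitem{wilson} F. W. Wilson, ``Smoothing derivatives of functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 139, pp. 413--428, 1969.
\end{thebibliography}

\end{document}
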